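# Sharp Limits on the Attainable Gain from Discrete Kernel Regression with Gaussian Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal bandwidth of a discrete associated kernel estimator depends on the unknown regression function. We determine what fraction of its gain over the unsmoothed means can be attained from the data. The regressor takes $k\ge4$ values, the errors are Gaussian, and attainment is asymptotic and uniform on compact sets of nonconstant regression functions. Over all estimators, the best fraction is the normalized sharp constant of an anisotropic Hardy inequality. We evaluate this constant with an error bound free of the dimension, and give an explicit estimator that is optimal up to that error. For a uniform design with independent errors of equal variance, no estimator attains the whole gain. In that case, for the triangular kernel of arm one, the unavoidable relative loss is asymptotic to $(4+4/\pi)/k$ as $k\to\infty$, whereas the best bandwidth selector loses $8/k$. An exact finite-sample version holds for the linearized smoother with known covariance.

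**Keywords** Bandwidth selection; Discrete associated kernel; Hardy inequality; Lower bound; Nonparametric regression; Stein estimation.

## 1. Introduction

Discrete associated kernels (Kokonendji and Senga Kiessé, 2011) smooth a response observed at ordered discrete values, such as the ages of a pavement section. For kernels that depart linearly from a Dirac mass as the bandwidth grows from zero, Senga Kiessé et al. (2014) derived an explicit optimal bandwidth of order $1/n$. Since it involves the unknown regression function, they use cross-validation in practice. This article asks how much of the benefit promised by such a formula can be obtained, by any bandwidth selector or by any other method.

Ouyang et al. (2009) found the rate of cross-validated bandwidths for discrete regressors, and Kiefer and Racine (2009) related discrete smoothing to Bayesian shrinkage. Oracle inequalities for linear smoothers (Kneip, 1994; Bellec and Yang, 2019) have remainders of order at least $1/n$ on our scale, whereas the entire gain is of order $1/n^2$. The closest results are those of Stein (1981) and Tan (2015). For $Y\sim\mathcal N(m,I)$ and a symmetric nonnegative definite matrix $L$ with trace $T$ and largest eigenvalue $s_d$, they give estimators $Y-h(Y)LY$ that retain the fraction $(1-2s_d/T)_+^2$ of the gain from the best constant $h$.

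We show that, in this setting, the best fraction over all estimators satisfies
$$1-\frac{4\beta}{T}\ \le\ \kappa^*\ \le\ 1-\frac{4\beta}{T}+\frac{6s_d^2}{T^2},$$
where $\beta\le s_d$ is an explicit function of the whole spectrum. The same bounds hold asymptotically for discrete kernel regression with a uniform design and independent Gaussian errors of equal variance. There, Stein's fraction turns out to be exactly the limit of bandwidth selection. The bounds on $\kappa^*$ extend to unequal frequencies and variances, and to correlated repeated measurements.

The main step is to evaluate the sharp Hardy constant for a weight that is the reciprocal of a quadratic form. For general homogeneous weights, Felli et al. (2007) characterize this constant variationally and bound it by the mean and the maximum of the weight on the sphere. Hoffmann-Ostenhof and Laptev (2015) bound it by $L^p$ norms. The two-term evaluation in Theorem 3.1 appears to be new. The link between quadratic risk and Dirichlet forms goes back to Brown (1971) and Levit (1980).

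Section 2 sets out the models and the oracle gain. Section 3 proves the Hardy inequality and the statistical bounds. Section 4 treats triangular kernels and random effects, and Sec. 5 discusses the scope of the results.

## 2. Discrete Kernel Regression

### 2.1. *Models and Discrete Associated Kernel*

Let $\mathcal S=\{1,\dots,k\}$ with $k\ge4$, and put $d=k-1$. The regression function $m$ is a vector of $\mathbb R^k$, and $\Theta$ denotes the set of nonconstant vectors. We treat two models together.

*Model A (independent pairs).* The pairs $(X_i,Y_i)$, $i\le n$, are i.i.d., with $\Pr(X=x)=f(x)>0$ on $\mathcal S$ and $Y\mid X=x\sim\mathcal N(m(x),\sigma^2(x))$, $\sigma^2(x)>0$. Put $\Sigma=\operatorname{diag}\{\sigma^2(x)/f(x)\}$.

*Model B (repeated measurements).* Each of $n$ independent sections is measured at all $k$ ages and gives an $\mathcal N(m,\Sigma)$ vector, with $\Sigma$ positive definite. Put $f\equiv1/k$.

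Let $f_n$ be the vector of empirical frequencies and $\bar Y$ the vector of means by age, with $0/0=0$. Given a design with no empty cell, $\bar Y\sim\mathcal N(m,\Sigma_n/n)$, where $\Sigma_n=\operatorname{diag}(\sigma^2/f_n)$ in Model A and $\Sigma_n=\Sigma$ in Model B.

We estimate $\eta=(f,\Sigma)$ by $\hat\eta=(f_n,\hat\Sigma)$, using sample variances in Model A and the sample covariance matrix in Model B. Given the design, $\hat\eta$ is independent of $\bar Y$. For each $\varepsilon>0$, the event $\{|\bar Y-m|\le\varepsilon,\ |\hat\eta-\eta|\le\varepsilon\}$ fails with exponentially small probability, uniformly in $m$.

The kernel $K_{x,h}$ is a probability mass function, equal to the Dirac mass at $x$ when $h=0$. For $x\ne y$ in $\mathcal S$ we assume:

**K1.** As $h\to0$, $K_{x,h}(x)=1+O(h)$ and $K_{x,h}(y)=h\,w(x,y)+O(h^2)$, with $w$ symmetric.

**K2.** If $|x-y|=1$, then $w(x,y)>0$, and $\inf_{h\ge h_0}K_{x,h}(y)>0$ for every $h_0>0$.

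Assumption K1 is a symmetric, entrywise form of hypothesis H3 of Senga Kiessé et al. (2014).

**Example 2.1.** The triangular kernel of arm $a\ge1$ is proportional to $(a+1)^h-|y-x|^h$ on $|y-x|\le a$. It satisfies K1 with $w(x,y)=\log\{(a+1)/|y-x|\}$ for $1\le|y-x|\le a$, and $w=0$ beyond. It satisfies K2 because $K_{x,h}(x\pm1)\ge\{1-(a+1)^{-h}\}/(2a+1)$.

When no cell is empty, the Nadaraya–Watson estimator is $\tilde m_h=\bar Y-D_h\bar Y$, where
$$(D_h\theta)(x)=\frac{\sum_yK_{x,h}(y)f_n(y)\{\theta(x)-\theta(y)\}}{\sum_yK_{x,h}(y)f_n(y)}.$$
Define
$$(L\theta)(x)=\sum_{y\ne x}w(x,y)\frac{f(y)}{f(x)}\{\theta(x)-\theta(y)\},$$
and define $L_n$ likewise from $f_n$. The matrix $\operatorname{diag}(f)^2L$ is the Laplacian of a connected weighted graph, so the null space of $L$ consists of the constants. In both models $\Sigma\operatorname{diag}(f)^{-2}$ is symmetric positive definite. Hence $\Sigma L$ is diagonalizable, with eigenvalues $0<\lambda_1\le\dots\le\lambda_d$ besides $0$. Let $s_1\le\dots\le s_d$ be the nonzero singular values of $L\Sigma$, and put
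$$\tau=\sum_j\lambda_j,\qquad T=\sum_js_j.$$
In the *homogeneous case*, where $f$ is uniform and $\Sigma$ is a multiple of the identity, $s_j=\lambda_j$ and $T=\tau$.

Uniformly for $f_n$ near $f$ and $\theta$ in a compact subset of $\Theta$,
$$D_h=hL_n+O(h^2),\qquad\|D_h\|\le C(h\wedge1),\qquad|D_h\theta|\ge c_0(h\wedge1),\tag{1}$$
with $c_0>0$. For small $h$, the last bound follows from $L\theta\ne0$. For $h\ge h_0$, K2 places $I-D_h$ in a compact set of irreducible stochastic matrices, and these fix only constant vectors.

### 2.2. *Oracle Bandwidth*

Let $\mathrm{MISE}(\hat m)=\mathbb E|\hat m-m|^2$. The *gain* of an estimator $\hat m=\bar Y-v/n$ is
$$G_n(\hat m,m)=n^2\{\mathrm{MISE}(\bar Y)-\mathrm{MISE}(\hat m)\}=\mathbb E\{2n\langle\bar Y-m,v\rangle-|v|^2\}.\tag{2}$$

**Lemma 2.1.** *Let $g(\theta;\eta)$ and its Jacobian $\partial g$ in $\theta\in\Theta$ be jointly continuous. Suppose that $|\hat m_n|\le C(1+|\bar Y|)$, and that $n(\bar Y-\hat m_n)=g(\bar Y;\hat\eta)+O(1/n)$ uniformly for $\bar Y$ in compact subsets of $\Theta$ and $\hat\eta$ near $\eta$. Then, uniformly on compact subsets of $\Theta$,*
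$$G_n(\hat m_n,m)\to2\operatorname{tr}\{\Sigma\,\partial g(m;\eta)\}-|g(m;\eta)|^2.$$

*Proof.* Put $e=\bar Y-m$. Up to $o(1)$, we may restrict (2) to the event $\{|e|\le\varepsilon,\ |\hat\eta-\eta|\le\varepsilon\}$. There $g(\bar Y;\hat\eta)=g(m;\hat\eta)+J_ne$, where $J_n$ is bounded and tends to $\partial g(m;\eta)$ in probability, uniformly in $m$. The term $\langle e,g(m;\hat\eta)\rangle$ contributes zero, because $e$ is symmetric given the design and $\hat\eta$. The $O(1/n)$ remainder contributes $o(1)$. The result follows since $n\mathbb E\,ee^\top\to\Sigma$ and $n^2\mathbb E|e|^4$ is bounded. ∎

For any such $g$, the lemma applies to the *plug-in estimator*. This equals $\bar Y-g(\bar Y;\hat\eta)/n$ when the correction is defined and has norm at most one, and $\bar Y$ otherwise.

For $h=c/n$, the lemma gives the limiting gain $2c\tau-c^2|Lm|^2$, uniformly for bounded $c$. Larger bandwidths do not help. Indeed, given a design with $f_n$ near $f$, the gain is at most $2n\operatorname{tr}(D_h\Sigma_n)-n^2|D_hm|^2$, which tends to $-\infty$ by (1) when $nh\to\infty$. Thus, for $m\in\Theta$,
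$$h_{opt}\sim\frac{\tau}{n|Lm|^2},\qquad\sup_hG_n(\tilde m_h,m)\to\Gamma(m):=\frac{\tau^2}{|Lm|^2}.$$
This is the counterpart of the formula of Senga Kiessé et al. (2014), with the exact first-order bias and variance terms.

We say that $(\hat m_n)$ *attains the fraction* $\kappa$ if, for every compact $\mathcal C\subset\Theta$,
$$\liminf_{n\to\infty}\ \inf_{m\in\mathcal C}\{G_n(\hat m_n,m)-\kappa\Gamma(m)\}\ge0.$$
Local uniformity is the usual safeguard against superefficiency. Let $\kappa^*$ be the supremum of the fractions attained by arbitrary estimators. Let $\kappa_b$ be the supremum over the estimators $\tilde m_{\hat h}$, where $\hat h\ge0$ is any measurable function of the data. The impossibility results below allow the estimator to know $\eta$. The estimators constructed in Secs. 3.2 and 3.3 do not use it.

## 3. Attainable Fraction of the Oracle Gain

### 3.1. *An Anisotropic Hardy Inequality*

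In this subsection $d\ge3$ and $0<s_1\le\dots\le s_d$ are arbitrary. Put $\Lambda=\operatorname{diag}(s_j)$, $Q(\xi)=|\Lambda\xi|^2$ and
$$H=\inf_{0\ne u\in C_c^\infty(\mathbb R^d\setminus\{0\})}\frac{4\int|\nabla u|^2}{\int u^2/Q}.$$
Define the interlacing numbers $\nu_l\in[s_l,s_{l+1}]$, $l<d$, and the constant $\beta$ by
$$\sum_j\frac{s_j}{s_j^2+z}=T\,\frac{\prod_l(\nu_l^2+z)}{\prod_j(s_j^2+z)},\qquad\beta=\sum_js_j-\sum_l\nu_l.\tag{3}$$
Interlacing gives $s_1\le\beta\le s_d$. Since $\int_0^\infty\log(1+p^2/\omega^2)\,d\omega=\pi p$, we also have
$$\beta=-\frac1\pi\int_0^\infty\log\Big(\sum_j\frac{s_j}{T}\,\frac{\omega^2}{\omega^2+s_j^2}\Big)d\omega.\tag{4}$$

For $\xi\ne0$, put
$$y=\Lambda^2\xi/\sqrt Q,\qquad M=(\Lambda^2-yy^\top)^{1/2}.$$
Because $\Lambda^{-1}y$ is a unit vector, $M$ is well defined and $|y|\le s_d$. For a function $Z$ on $[0,\infty)$, write
$$\gamma_Z(\xi)=\frac{Z(M)y}{\sqrt Q},\qquad[Z]=y^\top Z(M)y,\qquad\mathcal AZ(t)=\sum_js_j^2\,\frac{Z(t)-Z(s_j)}{s_j^2-t^2},$$
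where the quotients are extended by continuity. Note that $Q|\gamma_Z|^2=[Z^2]$. Finally, let $e_p(t)=p/(p+t)$ for $p>0$.

The nonzero eigenvalues of $M$ are a form of Jacobi's elliptic coordinates on the sphere, where the potential $1/Q$ is known to be classically integrable (Braden, 1982). This motivates the construction but is not used in the proofs.

**Lemma 3.1.** *Let $Z$ be a linear combination of $1$ and functions $e_p$. Then $\gamma_Z=\nabla\psi$ for a smooth $\psi$ on $\mathbb R^d\setminus\{0\}$ such that $\psi(r\xi)=\psi(\xi)+Z(0)\log r$ for $r>0$. Moreover,*
$$Q\operatorname{div}\gamma_Z=\sum_js_j^2Z(s_j)+[\mathcal AZ-2Z-tZ'].\tag{5}$$

*Proof.* For $Z=1$, take $\psi=\frac12\log Q$. Both sides of (5) equal $\sum_js_j^2-2|y|^2$.

Next consider $Z_\omega(t)=\omega^2/(\omega^2+t^2)$ with $\omega>0$. Put $R=(\Lambda^2+\omega^2I)^{-1}$, $Q_\omega=\xi^\top\Lambda^2R\xi$ and $b=Q_\omega/Q$. Then $1-y^\top Ry=\omega^2b$, and the Sherman–Morrison formula gives $Z_\omega(M)y=Ry/b$. Therefore
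$$\gamma_{Z_\omega}=\Lambda^2R\xi/Q_\omega=\nabla\tfrac12\log\{(1+\omega^2)Q_\omega\},\qquad[Z_\omega]=1/b-\omega^2.$$
Differentiating,
$$Q\operatorname{div}\gamma_{Z_\omega}=\frac{\operatorname{tr}(\Lambda^2R)}{b}-\frac{2|Ry|^2}{b^2}=\operatorname{tr}(\Lambda^2R)\,(\omega^2+[Z_\omega])-2[Z_\omega^2].$$
This is (5) for $Z_\omega$, because
$$\omega^2\operatorname{tr}(\Lambda^2R)=\sum_js_j^2Z_\omega(s_j),\qquad\operatorname{tr}(\Lambda^2R)Z_\omega=\mathcal AZ_\omega,\qquad2Z_\omega^2=2Z_\omega+tZ_\omega'.$$
Lastly, $e_p$ is a probability mixture of these functions:
$$e_p(t)=\frac2\pi\int_0^\infty Z_\omega(t)\frac{p\,d\omega}{p^2+\omega^2}.\tag{6}$$
The eigenvalues of $(1+\omega^2)\Lambda^2R$ are bounded above and away from zero, uniformly in $\omega$. We may thus differentiate under the integral, and linearity concludes the proof. ∎

Now put
$$Z_0=\sum_je_{s_j},\qquad\zeta=\sum_je_{s_j}-\sum_le_{\nu_l},\qquad Z_1=1+2\zeta.$$

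**Lemma 3.2.** *The following hold.*

(i) $2\mathcal AZ_0=Z_0^2$ *and* $2\sum_js_j^2Z_0(s_j)=T^2$.

(ii) $Z_0Z_1-\mathcal AZ_1=2Z_0+tZ_0'$ *and* $\sum_js_j^2Z_1(s_j)=2\beta T$.

(iii) $3\le4Z_1+2tZ_1'-Z_1^2\le5$ *on* $[0,\infty)$.

*Proof.* Direct calculation gives
$$\mathcal Ae_p=e_p\sum_j\frac{s_j}{p+s_j}\,e_{s_j}.\tag{7}$$

Firstly, sum (7) over $p=s_i$ and symmetrize in $(i,j)$. This gives the first identity in (i). Symmetrizing $\sum_{i,j}s_is_j^2/(s_i+s_j)$ gives the second.

Secondly, (7) yields
$$E_p(t):=(Z_0e_p-\mathcal Ae_p)(t)=\frac{p^2\{Z_0(t)-Z_0(p)\}}{p^2-t^2}.$$
The first identity in (ii) is equivalent to the vanishing of
$$\Phi=2\sum_jE_{s_j}-2\sum_lE_{\nu_l}-(tZ_0)'.$$
This rational function tends to zero at infinity and can have poles only at the points $-s_j$. By (3),
$$\Omega(t):=Z_0(t)-Z_0(-t)=-2Tt\,\frac{\prod_l(\nu_l^2-t^2)}{\prod_j(s_j^2-t^2)}.$$
Logarithmic differentiation gives $(t\Omega)'=2N\Omega$, where
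$$N(t)=\sum_j\frac{s_j^2}{s_j^2-t^2}-\sum_l\frac{\nu_l^2}{\nu_l^2-t^2}.$$
Hence $\Phi(t)-\Phi(-t)=2N\Omega-(t\Omega)'=0$. An even function whose poles are all negative has no poles, so $\Phi=0$.

For the second identity, let $t\to\infty$ and put $T_2=\sum_js_j^2$. Up to $O(t^{-3})$,
$$Z_0Z_1=\frac Tt+\frac{2\beta T-T_2}{t^2},\qquad\mathcal AZ_1=\frac{\sum_js_j^2Z_1(s_j)-T_2}{t^2},\qquad2Z_0+tZ_0'=\frac Tt.$$
Comparing the coefficients of $t^{-2}$ proves it.

Thirdly, the expression in (iii) equals $3+4\zeta(1-\zeta)+4t\zeta'$. For $t>0$, let $J\subset[0,1]$ be the image of $[0,s_1]\cup\bigcup_l[\nu_l,s_{l+1}]$ under $p\mapsto p/(p+t)$. Since $te_p'=e_p^2-e_p$, we have
$$\zeta=\int_Jdx,\qquad t\zeta'=\int_J(2x-1)\,dx.$$
Among sets of measure $\zeta$, the last integral is extremal for $[0,\zeta]$ and $[1-\zeta,1]$. Thus $|t\zeta'|\le\zeta(1-\zeta)\le1/4$, which proves (iii). The case $t=0$ follows by continuity. ∎

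**Theorem 3.1.** *Let $\gamma=\gamma_Z$, where*
$$Z(t)=2\sum_l\frac{\nu_l}{\nu_l+t}-\sum_j\frac{s_j}{s_j+t}-1.$$
*Then, at every $\xi\ne0$,*
$$3|y|^2\le Q\,(2\operatorname{div}\gamma-|\gamma|^2)-T(T-4\beta)\le5|y|^2.\tag{8}$$
*Moreover,*
$$T(T-4\beta)\le H\le T(T-4\beta)+6s_d^2.\tag{9}$$

*Proof.* We have $Z=Z_0-Z_1$. Put $V=2\operatorname{div}\gamma-|\gamma|^2$. By Lemma 3.1,
$$QV=2\sum_js_j^2Z(s_j)+[2\mathcal AZ-Z^2-4Z-2tZ'].$$
By parts (i) and (ii) of Lemma 3.2, the first term is $T^2-4\beta T$, and $2\mathcal AZ-Z^2=4Z_0+2tZ_0'-Z_1^2$. Consequently,
$$QV=T(T-4\beta)+[4Z_1+2tZ_1'-Z_1^2],$$
and part (iii) gives (8).

Write $\gamma=\nabla\psi$ and $U=e^{-\psi/2}$, so that $-4\Delta U=VU$. Integration by parts gives the classical ground-state identity
$$4\int|\nabla(U\varphi)|^2=\int VU^2\varphi^2+4\int U^2|\nabla\varphi|^2,\qquad\varphi\in C_c^\infty(\mathbb R^d\setminus\{0\}).\tag{10}$$
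Dropping the last term proves the lower bound in (9).

For the upper bound, take $\varphi=Q^{-1/4}\chi(r^{-1}\log Q)$ with $0\ne\chi\in C_c^\infty(\mathbb R)$. Since $|\nabla Q|^2=4Q|y|^2$,
$$4|\nabla\varphi|^2\le s_d^2\,Q^{-3/2}(\chi-4\chi'/r)^2.$$
As $Z(0)=d-3$, the measure $U^2Q^{-3/2}d\xi$ is invariant under dilations. Its image under $\log Q$ is therefore a multiple of Lebesgue measure. By (8) and (10),
$$H\le T(T-4\beta)+5s_d^2+s_d^2\,\frac{\int(\chi-4\chi'/r)^2}{\int\chi^2}.$$
Letting $r\to\infty$ completes the proof. ∎

**Remark 3.1.** If all $s_j=1$, then $\beta=1$ and the classical constant is $H=(d-2)^2=T(T-4\beta)+4$. The number 6 in (9) therefore cannot be replaced by one smaller than 4.

### 3.2. *Arbitrary Estimators*

We return to Models A and B under K1–K2. The next lemma is a Bayesian argument in the manner of Brown (1971) and Levit (1980).

**Lemma 3.3.** *If some sequence of estimators attains the fraction $\kappa$, then, for all $u\in C_c^\infty(\Theta)$,*
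$$\kappa\tau^2\int\frac{u^2}{|L\theta|^2}\,d\theta\le4\int|\Sigma\nabla u|^2\,d\theta.\tag{11}$$
*If the estimators have the form $\tilde m_{\hat h}$, then also*
$$\kappa\tau^2\int\frac{u^2}{|L\theta|^2}\,d\theta\le4\int\frac{\langle\nabla u,\Sigma L\theta\rangle^2}{|L\theta|^2}\,d\theta.\tag{12}$$

*Proof.* Normalize $\int u^2=1$ and give $m$ the prior density $u^2$. Its score $\ell=2\nabla u/u$ is square integrable under the prior. Let $A_n$ be the event that $f_n$ is in a small fixed neighbourhood of $f$ and that $\bar Y$ is in a fixed compact neighbourhood, within $\Theta$, of the support of $u$. The complement of $A_n$ contributes at most $n^2\mathbb E(|\bar Y-m|^2;A_n^c)=o(1)$ to the averaged gain.

Integration by parts in the posterior density gives
$$b_n:=1_{A_n}\,n\,\mathbb E(\bar Y-m\mid\text{data})=-1_{A_n}\Sigma_n\,\mathbb E\{\ell(m)\mid\text{data}\}.$$
The last conditional expectation tends to $\ell(m)$ in $L^2$. To see this, approximate $\ell$ by a bounded continuous $\ell_0$, and note that the conditional expectation predicts $\ell(m)$ at least as well as $\ell_0(\bar Y)$ does. Hence $b_n\to b_\infty:=-\Sigma\ell(m)$ in $L^2$.

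By (2), the averaged gain is at most $\mathbb EB_n+o(1)$, where
$$B_n=(2\langle b_n,v\rangle-|v|^2)_+\le|b_n|^2.$$
This proves (11).

For a kernel estimator, $v=nD_{\hat h}\bar Y$ on $A_n$. If $B_n>0$, then $|v|<2|b_n|$, so (1) gives $n(\hat h\wedge1)\le2|b_n|/c_0=O_P(1)$. On this event, therefore, $v=n\hat hL_n\bar Y+o_P(1)$. Maximizing over the scalar $n\hat h$ yields
$$B_n\le\frac{\langle b_\infty,Lm\rangle^2}{|Lm|^2}+o_P(1).$$
The variables $B_n\le|b_n|^2$ are uniformly integrable, and (12) follows. ∎

Write $\Sigma L^\top L\Sigma=P\Lambda^2P^\top$, where $P$ is a $k\times d$ matrix with orthonormal columns. For $\xi=P^\top\Sigma^{-1}\theta$ we have $Q(\xi)=|L\theta|^2$. Any smooth field $\gamma$ on $\mathbb R^d\setminus\{0\}$ defines a field on $\Theta$:
$$g(\theta;\eta)=P\gamma(P^\top\Sigma^{-1}\theta),\qquad2\operatorname{tr}(\Sigma\,\partial g)-|g|^2=2\operatorname{div}\gamma-|\gamma|^2.\tag{13}$$

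**Theorem 3.2.** *In Models A and B, under K1–K2, $\kappa^*=H/\tau^2$, and this fraction is attained. In particular,*
$$\frac{T(T-4\beta)}{\tau^2}\le\kappa^*\le\frac{T(T-4\beta)+6s_d^2}{\tau^2}.$$
*The plug-in estimator built from (13) and the explicit field of Theorem 3.1 attains the fraction on the left. In the homogeneous case, $\kappa^*<1$.*

*Proof.* Firstly, complete $P$ to an orthogonal matrix by a column $p_0$, and put $\xi_0=p_0^\top\Sigma^{-1}\theta$. In the coordinates $(\xi,\xi_0)$, $|\Sigma\nabla_\theta u|$ is the Euclidean norm of the gradient. Apply (11) to $u=\varphi(\xi)\chi(\xi_0/r)$ and let $r\to\infty$. Taking the infimum over $\varphi$ gives $\kappa^*\tau^2\le H$.

Secondly, for $d\ge3$ the space $C_c^\infty(\mathbb R^d\setminus\{0\})$ is dense in the homogeneous Sobolev space $\mathcal D^{1,2}(\mathbb R^d)$. By Felli et al. (2007, Lemma 2.4),
$$H=\min_{0\ne\phi\in H^1(\mathbb S^{d-1})}\frac{\int_{\mathbb S^{d-1}}\{4|\nabla\phi|^2+(d-2)^2\phi^2\}}{\int_{\mathbb S^{d-1}}\phi^2/Q}.$$
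The minimizer is the first eigenfunction of an elliptic problem with a smooth positive weight. It is thus unique up to a factor, smooth, and may be taken positive. The function $U_*=|\xi|^{1-d/2}\phi(\xi/|\xi|)$ solves $-4\Delta U_*=HU_*/Q$. Hence $\gamma_*=-2\nabla\log U_*$ satisfies
$$2\operatorname{div}\gamma_*-|\gamma_*|^2=H/Q.\tag{14}$$

Both $\gamma_*$ and the field of Theorem 3.1 are equivariant under orthogonal maps commuting with $\Lambda$, so (13) does not depend on the choice of $P$. Both depend continuously on $(s_j)$, locally in $C^1$. For $\gamma_*$ this follows from simplicity of the eigenvalue and elliptic regularity, and for the explicit field it follows from (6). Along any convergent sequence of parameters $\eta$, the matrices $P$ have a convergent subsequence. It follows that $g$ and $\partial g$ are jointly continuous. Lemma 2.1, with (14) and (8), now proves both attainment statements.

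Thirdly, let $u^2$ be the $\mathcal N(0,\Lambda^{-1})$ density. Then $4\int|\nabla u|^2=T$ and $\int Qu^2=T$. Jensen's inequality gives $\int u^2/Q>1/T$, so $H<T^2$. In the homogeneous case $T=\tau$. ∎

### 3.3. *Bandwidth Selection*

The next bound covers cross-validation, plug-in rules and every other selector. The rule that attains it is adapted from Stein (1981) and Tan (2015).

**Theorem 3.3.** *In Models A and B, under K1–K2,*
$$\kappa_b\le(1-2\lambda_d/\tau)_+^2.$$
*Equality holds when $L\Sigma$ is symmetric, and in particular in the homogeneous case.*

*Proof.* Let $x_0,\dots,x_d$ be the coordinates of $\theta$ in an eigenbasis of $\Sigma L$, with $x_0$ corresponding to the constants. On $\{x_d>0\}$, set
$$x_j=z_je^{\lambda_jt}\quad(1\le j<d),\qquad x_d=e^{\lambda_dt}.$$
Then $\langle\nabla u,\Sigma L\theta\rangle=\partial_tu$, and the Jacobian is proportional to $e^{\tau t}$. Take $u=\varphi(x_0,z)\chi(t)$, with a fixed nonzero $\varphi$ supported in $[1,2]^d$. Inequality (12) becomes
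$$\kappa\tau^2\int\chi^2\rho\,dt\le4\int\chi'^2\rho\,dt,\qquad\rho(t)=e^{\tau t}\int\frac{\varphi^2}{|L\theta|^2}\,dx_0\,dz.$$
The form $|L\theta|^2$ is comparable to $\sum_{j\ge1}x_j^2$. So $\rho(t)$ is comparable to $e^{(\tau-2\lambda_d)t}$ for $t\ge0$. It is bounded for $t\le0$, because $\tau\ge2\lambda_1$.

Put $c=(\tau-2\lambda_d)_+$. If $c>0$, take $\chi(t)=e^{-ct/2}\chi_0(t/r)$ with $0\ne\chi_0\in C_c^\infty(1,2)$. This gives $\kappa\tau^2\le c^2+O(1/r)$. If $c=0$, then $\rho$ is bounded on $\mathbb R$, and we take $\chi(t)=\chi_0(t/r)$ with $\chi_0=1$ near zero. The right side is then $O(1/r)$, while $\int\chi^2\rho$ stays away from zero. In both cases $\kappa\tau^2\le c^2$.

For equality, use $\hat h=1\wedge\{\hat c/(n|L_n\bar Y|^2)\}$, where $\hat c$ is computed from $\hat\eta$, and set $\hat h=0$ if this is undefined. By (1), Lemma 2.1 applies with $g=cL\theta/|L\theta|^2$. With $q=Lm/|Lm|$, the limiting gain is
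$$\frac{2c\tau-4c\,q^\top L\Sigma q-c^2}{|Lm|^2}.$$
When $L\Sigma$ is symmetric, $q^\top L\Sigma q\le\lambda_d$, so this is at least $c^2/|Lm|^2$. ∎

### 3.4. *A Single Section*

Consider one vector $Y\sim\mathcal N(m,\Sigma)$ from Model B, with $\Sigma$ known. The linearized smoother $Y-hLY$ has risk $\operatorname{tr}\Sigma-2h\tau+h^2\mathbb E|LY|^2$. Its oracle gain is exactly $\tau^2/\mathbb E|LY|^2$.

**Theorem 3.4.** *The largest $\kappa$ for which some estimator satisfies*
$$\mathbb E|\hat m(Y)-m|^2\le\operatorname{tr}\Sigma-\kappa\,\frac{\tau^2}{\mathbb E|LY|^2}\qquad\text{for all }m\in\mathbb R^k\tag{15}$$
*is $H/\tau^2$. If $T\ge4\beta$, the explicit estimator $Y-P\gamma(P^\top\Sigma^{-1}Y)$, with $\gamma$ from Theorem 3.1, satisfies (15) with $\kappa=T(T-4\beta)/\tau^2$.*

*Proof.* The fields $\gamma_*$ and $\gamma$ are smooth off the origin and homogeneous of degree $-1$. Since $d\ge3$, they are weakly differentiable, and their derivatives and squared norms are integrable under nondegenerate normal laws. Stein's (1981) identity $\mathbb E\langle Y-m,g(Y)\rangle=\mathbb E\operatorname{tr}\{\Sigma\,\partial g(Y)\}$ therefore applies.

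By (13) and (14), the field $\gamma_*$ reduces the risk by $H\,\mathbb E|LY|^{-2}\ge H/\mathbb E|LY|^2$. The same argument with (8) treats $\gamma$.

Conversely, suppose that (15) holds. In Model B, the estimator $n^{-1/2}\hat m(\sqrt n\,\bar Y)$ has gain at least
$$\frac{\kappa\tau^2}{|Lm|^2+n^{-1}\operatorname{tr}(L\Sigma L^\top)}.$$
It thus attains the fraction $\kappa$, and Theorem 3.2 gives $\kappa\le H/\tau^2$. ∎

## 4. Illustrations

### 4.1. *Triangular Kernels*

For a fixed arm $a$, put
$$W(x)=2\sum_{j=1}^a(1-\cos jx)\log\frac{a+1}{j},\qquad\bar W=\frac1\pi\int_0^\pi W(x)\,dx,$$
$$\beta_\infty=-\frac1\pi\int_0^\infty\log\Big\{\frac1{\pi\bar W}\int_0^\pi\frac{\omega^2W(x)}{\omega^2+W(x)^2}\,dx\Big\}d\omega.$$

**Corollary 4.1.** *In the homogeneous case, for the triangular kernel of arm $a$,*
$$\lim_{k\to\infty}k(1-\kappa^*)=\frac{4\beta_\infty}{\bar W}<\frac{4\max W}{\bar W}=\lim_{k\to\infty}k(1-\kappa_b).$$
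*For $a=1$, the two limits are $4+4/\pi$ and $8$.*

*Proof.* The fractions are invariant under scaling, so we may take the $s_j$ to be the nonzero eigenvalues of $L$. For $k>2a$, closing $\mathcal S$ into a cycle adds to $L$ a nonnegative definite matrix of rank at most $2a$. The result is circulant, with eigenvalues $W(2\pi j/k)$. By interlacing, the empirical law of the $s_j$ tends to the law of $W$ under the uniform distribution, and $s_d\to\max W$. In particular, $T/k\to\bar W$.

The absolute value of the integrand in (4) is at most $\log\{1+(\max W)^2/\omega^2\}$. Dominated convergence gives $\beta\to\beta_\infty$. The same bound is strict for the limiting integrand because $W$ is not constant, so $\beta_\infty<\max W$. Theorems 3.2 and 3.3 now give the two limits.

For $a=1$, rescale so that $W=1-\cos x$. Then $\bar W=1$ and $\max W=2$. The expression in braces equals
$$\omega^2\operatorname{Re}\frac1\pi\int_0^\pi\frac{dx}{1+i\omega-\cos x}=\omega^2\operatorname{Re}\,(2i\omega-\omega^2)^{-1/2}.$$
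With $\omega=1/v-v$, $0<v<1$, its square is $(1-v^2)^3/(1+v^2)^2$. Integration by parts yields
$$\beta_\infty=\frac1{2\pi}\int_0^1\Big(\frac1v-v\Big)\Big(\frac{4v}{1+v^2}+\frac{6v}{1-v^2}\Big)dv=1+\frac1\pi.\qquad∎$$

Thus, for every fixed arm and all large $k$, the explicit estimator guarantees a larger fraction than any bandwidth selector can. For $a=1$, it removes about one third of the best selector's worst-case loss. By Theorem 3.4, it improves the finite-sample guarantee $(1-2s_d/T)_+^2$ of Stein and Tan by the same amount.

### 4.2. *Random Effects*

Senga Kiessé et al. (2014) also fit a logistic mixed model with two random effects. Linearizing such a model in its random effects gives a covariance $\Sigma=\Sigma_0+\sigma^2I$, where $\Sigma_0$ is nonnegative definite of rank at most two.

Take Model B with a covariance of this form, and let $\mu_1\ge\mu_2$ be the two largest eigenvalues of $L^{1/2}\Sigma_0L^{1/2}$. Then $\lambda_d\ge\mu_1$ and $\tau=\mu_1+\mu_2+\sigma^2\operatorname{tr}L$. By Theorem 3.3,
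$$\sigma^2\operatorname{tr}L\le\mu_1-\mu_2\quad\Longrightarrow\quad\kappa_b=0.$$
When one random effect dominates in this sense, no bandwidth selector guarantees a positive share of the oracle gain. Other estimators still do, since the classical Hardy inequality gives $\kappa^*\ge(d-2)^2s_1^2/\tau^2>0$.

## 5. Discussion

In the homogeneous Gaussian case, the risk at the optimal discrete bandwidth cannot be matched to second order, locally uniformly in $m$. For bandwidth selectors, the shortfall is fixed by the largest eigenvalue relative to the trace. For arbitrary estimators it is $4\beta/T$, up to an error of at most $6s_d^2/T^2$, and so depends on the whole spectrum.

The impossibility results carry over to any model containing the Gaussian one, but attainment has been proved only for Gaussian errors. The fractions are worst-case guarantees and do not rank estimators at each individual $m$. For the Nadaraya–Watson estimator, the limit in $n$ is taken before the limit in $k$. Theorem 3.4 needs neither limit, but concerns the linearized smoother with known covariance. The exact value of $\kappa_b$ remains open when $L\Sigma$ is not symmetric and $\tau>2\lambda_d$.

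## References

Bellec, P. C., Yang, D. (2019). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517.

Braden, H. W. (1982). A completely integrable mechanical system. *Lett. Math. Phys.* 6:449–452.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42:855–903.

Felli, V., Marchini, E. M., Terracini, S. (2007). On the behavior of solutions to Schrödinger equations with dipole-type potentials near the singularity. arXiv:math/0701292.

Hoffmann-Ostenhof, T., Laptev, A. (2015). Hardy inequalities with homogeneous weights. *J. Funct. Anal.* 268:3278–3289.

Kiefer, N. M., Racine, J. S. (2009). The smooth Colonel meets the Reverend. *J. Nonparametr. Statist.* 21:521–533.

Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.* 22:835–866.

Kokonendji, C. C., Senga Kiessé, T. (2011). Discrete associated kernels method and extensions. *Statist. Methodol.* 8:497–516.

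Levit, B. Ya. (1980). On asymptotic minimax estimates of the second order. *Theory Probab. Appl.* 25:552–568.

Ouyang, D., Li, Q., Racine, J. S. (2009). Nonparametric estimation of regression functions with discrete regressors. *Econometric Theory* 25:1–42.

Senga Kiessé, T., Lorino, T., Khraibani, H. (2014). Discrete nonparametric kernel and parametric methods for the modeling of pavement deterioration. *Commun. Statist. Theor. Meth.* 43:1164–1178.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9:1135–1151.

Tan, Z. (2015). Improved minimax estimation of a multivariate normal mean under heteroscedasticity. *Bernoulli* 21:574–603.
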